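\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\bv}{\boldsymbol{b}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\rv}{\boldsymbol{r}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\bar{\lambda}}

\title{An Elementary Convergence Proof for Asynchronous
Learning with Quantized Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

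\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the mean error bound of
Bastianello, Rikos and Johansson for distributed learning with quantized
messages, randomly active agents and inexact gradients. We first control
the coordination scheme through its residual on the edges of the network.
We then control the learning algorithm through a linear inequality for the
agents' mean errors. Neither metric subregularity nor the theory of
stochastic operators is needed. The resulting bound is also stronger: its
asymptotic error does not depend on the activation probabilities.
\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that train a common model over a network often exchange rounded
messages, compute at different speeds, and only estimate their gradients.
Bastianello, Rikos and Johansson \cite{brj} proposed a method for this
setting. It alternates local gradient steps with an approximate averaging
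phase, carried out by a quantized form of the consensus ADMM of
\cite{bcst}. Their main result, \cite[Proposition~1]{brj}, says that the
mean error decays geometrically, up to a term proportional to the
quantization level and the gradient error.

The proof in \cite{brj}, the only one we know of, rests on three general
results. The averaging phase is handled by the metric subregularity of
affine operators \cite{tp} and by a convergence theorem for perturbed
subregular operators \cite[Theorem~3]{bdfj}. The outer iteration is handled
by a theorem on contractions with random coordinate updates and additive
errors \cite[Proposition~1]{bmcd}. Here we replace all three by two direct
calculations.

Several ingredients of these calculations are known. With exact averaging
and exact gradients, the method is of Finito/MISO type \cite{finito,miso}.
Measuring each stored gradient step against the shifted point
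$x^*-\alpha\nabla f_i(x^*)$ is the approach of Mishchenko, Iutzeler and
Malick \cite{mim}. Bounding block errors by a nonnegative matrix is
classical for asynchronous iterations \cite{bt}, and our rescaling by the
activation probabilities corresponds to the weighted norm of Combettes and
Pesquet \cite[Corollary~3.2]{cp}. A first-moment bound like ours appears in
Proposition~4.1 of a preprint version of \cite{bmcd}, for operators that
contract each block separately; averaging does not have this property.
For ADMM, the nonexpansive reflection we use goes back to \cite{lm}, and
stopping on residuals is standard \cite[Section~3.3]{boyd}. Zhu and Chen
\cite{zc} showed that a differently quantized consensus ADMM converges or
cycles, with an error proportional to the quantization level.

Our contributions are the following.
\begin{enumerate}
\item We prove the accuracy of the coordination scheme from three algebraic
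identities and the compactness of a sphere.
\item We deduce \cite[Proposition~1]{brj}, in a stronger form, from the
triangle inequality and the norm of one $N\times N$ matrix.
\item We make precise how the algorithm starts and how each averaging phase
stops. Small examples show that the bound of \cite{brj} itself fails
without conventions on these two points.
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
The $N\geq2$ nodes of a graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ seek
\[
  x^*=\operatorname*{arg\,min}_{x\in\R^n}\ \sum_{i=1}^N f_i(x),
\]
where $f_i$ is known only to agent $i$. The hypotheses are those of
\cite{brj}.

\begin{assumption}[Network]\label{as:network}
$\mathcal{G}$ is a connected undirected graph.
\end{assumption}

\begin{assumption}[Costs]\label{as:costs}
Every $f_i:\R^n\to\R$ is $\lmin$-strongly convex, $\lmin>0$, and has a
$\lmax$-Lipschitz gradient.
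\end{assumption}

We write $\mathcal{N}_i$ for the neighbors of $i$, $d_i=|\mathcal{N}_i|$
for its degree, and $D$ for the diameter of $\mathcal{G}$. An \emph{arc} is
an ordered pair $(i,j)$ of neighbors, so there are $2|\mathcal{E}|$ arcs.
Bold letters stack blocks indexed by nodes or by arcs, and $\x^*$ stacks
$N$ copies of $x^*$. For a vector indexed by nodes, a bar denotes the
average of its blocks, as in $\bar y=\frac1N\sum_i y_i$. Norms are
Euclidean for vectors and spectral for matrices.

\section{Algorithm Description}\label{sec:algorithm}
We recall the two layers of the method, starting from the inner one.

\subsection{Finite-time, quantized coordination}
Fix a penalty $\rho>0$ and a level $\Delta>0$, and let $q$ round each
coordinate to a nearest multiple of $\Delta$. Given values $y_i\in\R^n$ on
the nodes and $z_{ij}\in\R^n$ on the arcs, define the \emph{estimate}
$\w(\y,\z)$ and the \emph{residual} $\rv(\y,\z)$ by
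\begin{align}
  (1+\rho d_i)\,w_i&=y_i+\sum_{j\in\mathcal{N}_i}z_{ij},\label{eq:w}\\
  r_{ij}&=2\rho w_j-z_{ij}-z_{ji}.\label{eq:r}
\end{align}
Both are linear in $(\y,\z)$. To average $\y$, the scheme
\cite[Algorithm~1]{brj} starts from some $\z^0$ and repeats
\begin{equation}\label{eq:admm}
  z_{ij}^{\ell+1}=\tfrac12\big(z_{ij}^\ell
  +q(2\rho w_j^\ell-z_{ji}^\ell)\big),
\end{equation}
where $\w^\ell=\w(\y,\z^\ell)$. As in the analysis of \cite{brj}, every arc
is updated in every round; asynchrony concerns the gradient steps. The
termination test is
\begin{equation}\label{eq:test}
  \norm{z_{ij}^{\ell+1}-z_{ij}^\ell}\leq c\Delta
\end{equation}
for a constant $c>0$. Put $\rv^\ell=\rv(\y,\z^\ell)$ and
\[
  C=\frac{D}{\rho}+\frac{|\mathcal{E}|}{N},\qquad
  \eta=\frac{\Delta}{2}\sqrt{2n|\mathcal{E}|}.
\]
The next lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Accuracy of the coordination]\label{lem:ftqc}
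Under Assumption~\ref{as:network}, there is $\mu\in(0,1)$, depending only
on $\mathcal{G}$ and $\rho$, such that for all $\y$, $\z^0$ and $\ell\ge0$
\begin{align}
  \max_i\norm{w_i^\ell-\bar y}
    &\leq C\max_{(i,j)}\norm{r_{ij}^\ell},\label{eq:certificate}\\
  \norm{\rv^\ell}
    &\leq\mu^\ell\norm{\rv^0}+\eta\,\frac{1-\mu^\ell}{1-\mu}.
    \label{eq:decay}
\end{align}
Let $\bar\ell$ be the first round with
$\mu^{\bar\ell}\norm{\rv^0}\leq\eta/(1-\mu)$. Then
$\max_i\norm{w_i^\ell-\bar y}\leq\varepsilon$ in each of these cases:
\begin{itemize}
\item[(a)] $\ell\geq\bar\ell$, with $\varepsilon=2C\eta/(1-\mu)$;
\item[(b)] \eqref{eq:test} holds on all arcs at round $\ell$, with
$\varepsilon=C(2c+\sqrt n/2)\Delta$.
\end{itemize}
If $c\Delta\geq\frac32\eta/(1-\mu)$, then (b) occurs no later than round
$\bar\ell$.
\end{lemma}

In both cases $\varepsilon/\Delta$ is independent of $\Delta$, $\y$ and
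$\z^0$. Case (a) is the stopping criterion analyzed in \cite{brj}, with
$\norm{\rv^0}$ measuring the initial condition, and it is always reached.
Case (b) is the practical test of \cite{brj}, passed by all agents in the
same round.

\subsection{Algorithm}
Fix a starting point $\x_0\in\R^{nN}$ and a step-size $0<\alpha<2/\lmax$.
At iteration $k\geq0$, the method \cite[Algorithm~2]{brj} sets
\begin{equation}\label{eq:local}
  y_{i,k}=\begin{cases}
    x_{i,k}-\alpha\hat\nabla f_i(x_{i,k})&\text{if $i$ is active},\\
    y_{i,k-1}&\text{otherwise},
  \end{cases}
\end{equation}
where $\hat\nabla f_i$ is an inexact gradient. No stored value exists at
$k=0$, so every agent takes the gradient step then. Other initializations
are covered by Remark~\ref{rem:init}.

The agents next run \eqref{eq:admm} on $\y_k$, stop at a round $\ell$ as in
case (a) or (b), and set $\x_{k+1}=\w^\ell$. By Lemma~\ref{lem:ftqc},
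\begin{equation}\label{eq:accuracy}
  \norm{x_{i,k+1}-\bar y_k}\leq\varepsilon
  \quad\text{for all $i$ and $k\geq0$},
\end{equation}
where we take the larger $\varepsilon$ if both criteria are in use.

\section{Convergence Analysis}\label{sec:convergence}
We use the random model of \cite[Assumption~3]{brj}, with the conditioning
written out.

\begin{assumption}[Set-up]\label{as:setup}
Given the past, agent $i$ is active at iteration $k\geq1$ with probability
$p_i\in(0,1]$. For $k\geq0$, given the past and that $i$ is active, the
mean of $\norm{\hat\nabla f_i(x_{i,k})-\nabla f_i(x_{i,k})}$ is at most
$\tau$.
\end{assumption}

Different agents need not be independent, and the gradient errors may be
biased or have infinite variance. Let $p=\min_i p_i$ and
\begin{gather*}
  \zeta=\max\{|1-\alpha\lmin|,|1-\alpha\lmax|\},\qquad
  \kappa=\sqrt{\max\nolimits_i p_i/p},\\
  \nu=1-(1-\zeta)p,\qquad \chi=\sqrt{1-(1-\zeta^2)p}.
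\end{gather*}
The numbers $\zeta,\nu,\chi$ lie in $[0,1)$, and we read $0^0$ as $1$.
The main result is proved in Appendix~\ref{app:proposition}.

\begin{proposition}[Convergence in mean]\label{pr:main}
Under Assumptions~\ref{as:network}--\ref{as:setup}, put
$\gamma=\sqrt N\varepsilon=O(\Delta)$. For every $k\geq1$,
\begin{equation}\label{eq:strong}
\begin{split}
  \E\norm{\x_k-\x^*}\leq{}&\kappa\,\zeta\nu^{k-1}\norm{\x_0-\x^*}\\
  &+(\gamma+\alpha\tau\sqrt N)\,\frac{1-\zeta^k}{1-\zeta}.
\end{split}
\end{equation}
In particular,
\begin{equation}\label{eq:original}
\begin{split}
  \E\norm{\x_k-\x^*}\leq\kappa\Big(&\chi^k\norm{\x_0-\x^*}\\
  &+(\gamma+\alpha\tau\sqrt N)\,\frac{1-\chi^k}{1-\chi}\Big).
\end{split}
\end{equation}
\end{proposition}

Inequality \eqref{eq:original} is \cite[Proposition~1]{brj}. There $\gamma$
is $\sqrt N\eta/(1-\mu)$ times an unspecified constant; in case (a) our
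$\gamma$ has this form, with the constant $2C$. Inequality
\eqref{eq:strong} gives in addition
\[
  \limsup_{k\to\infty}\E\norm{\x_k-\x^*}
  \leq\frac{\gamma+\alpha\tau\sqrt N}{1-\zeta}.
\]
Thus asynchrony affects only the transient term of the bound.

\begin{remark}[Other initializations]\label{rem:init}
Suppose that arbitrary values $y_{i,-1}$ are supplied and that activation
is random at $k=0$ too. Then \eqref{eq:strong} holds with the extra term
$\kappa\nu^{k-1}\norm{\y_{-1}-\y^*}$, where
$y_i^*=x^*-\alpha\nabla f_i(x^*)$. The only change in
Appendix~\ref{app:proposition} is to add $\norm{y_{i,-1}-y_i^*}$ to $b_i$.
\end{remark}

\section{Examples}\label{sec:examples}
The following examples explain the conventions of
Section~\ref{sec:algorithm}; the proofs do not use them. In the first two,
$n=1$, $f_i(x)=\frac12(x-t_i)^2$, $\alpha=1$ and $\tau=0$. Hence $\zeta=0$,
and an active agent sets $y_{i,k}=t_i$.

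\begin{example}[Initialization]
The values $y_{i,-1}$ are left undefined in \cite{brj}, and
\eqref{eq:original} cannot hold for all choices of them. Take $N=2$,
$t=(1,-1)$ and $\y_{-1}=\x_0=\x^*=0$. Let the agents be active
independently with probability $1/2$, also at $k=0$. With probability $1/2$
exactly one is active at $k=0$, and then $|\bar y_0|=1/2$. So
$\E\norm{\x_1-\x^*}\geq\frac12(1/\sqrt2-\gamma)$. For small $\Delta$ this
exceeds the right side of \eqref{eq:original}, which is $\gamma$.
\end{example}

\begin{example}[Stopping together]
An agent cannot leave as soon as its own arcs pass \eqref{eq:test}, as a
literal reading of \cite[Algorithm~1]{brj} would allow. Take the path on
nodes $1,2,3$, with $t=(0,0,3)$, all $p_i=1$, and $\z^0=0$ in each phase.
Then $w_1^0=w_2^0=0$ and $z_{12}^1=z_{12}^0$, so agent $1$ would always
leave at once with the value $0$. Since $x^*=1$, the error would be at
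least $1$ for every $\Delta$ and every $k\geq1$.
\end{example}

\begin{example}[Size of the threshold]
Take $N=2$, $\rho=1/3$, $\Delta=1$ and $\z^0=0$, and let all coordinates of
$\y$ equal $7/5$. All coordinates of $\z^\ell$ then follow the map
$z\mapsto\frac12\big(z+q(\frac7{10}-\frac z2)\big)$. It sends $[0,\frac13]$
into $[\frac12,\frac23]$ and $[\frac12,\frac23]$ into $[0,\frac13]$, moving
each point by at least $\frac14$. So \eqref{eq:test} never holds if
$c<\sqrt n/4$, and some lower bound on $c$ is needed to guarantee case (b).
The example also shows that $\w^\ell$ need not become constant, contrary to
the last assertion of \cite[Lemma~1]{brj}. Proposition~\ref{pr:main} does
not require that assertion.
\end{example}

\section{Conclusions}
The main convergence bound of \cite{brj} follows from two elementary facts.
The residual of the coordination scheme contracts, up to rounding, and
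controls the averaging error. The mean errors of the stored gradient steps
satisfy a linear inequality with nonnegative coefficients. The second fact
also removes the activation probabilities from the asymptotic bound. We
have not treated the variant of \cite{brj} with zooming-in quantization.

\appendices

\section{Proof of Lemma~\ref{lem:ftqc}}\label{app:lemma}
\emph{The residual controls the error.}
By \eqref{eq:w} and \eqref{eq:r},
\begin{gather*}
  r_{ij}-r_{ji}=2\rho\,(w_j-w_i),\\
  \sum_{(i,j)}r_{ij}
  =2\sum_i\Big(\rho d_iw_i-\sum_{j\in\mathcal{N}_i}z_{ij}\Big)
  =2N(\bar y-\bar w).
\end{gather*}
Let $\delta=\max_{(i,j)}\norm{r_{ij}}$. By the first identity, neighboring
estimates differ by at most $\delta/\rho$, so
$\norm{w_i-\bar w}\leq D\delta/\rho$. By the second,
$\norm{\bar w-\bar y}\leq|\mathcal{E}|\delta/N$. Adding these bounds gives
\eqref{eq:certificate}.

\smallskip
\emph{The residual contracts.}
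For a vector $\vv$ on the arcs, put $\uv=\w(0,\vv)$ and
$R\vv=\vv+\rv(0,\vv)$. Explicitly,
\[
  (1+\rho d_j)\,u_j=\sum_{i\in\mathcal{N}_j}v_{ji},\qquad
  (R\vv)_{ij}=2\rho u_j-v_{ji}.
\]
Expanding the squares gives
\begin{align*}
  \norm{R\vv}^2&=\norm{\vv}^2
   +\sum_j\big(4\rho^2d_j-4\rho(1+\rho d_j)\big)\norm{u_j}^2\\
  &=\norm{\vv}^2-4\rho\norm{\uv}^2 .
\end{align*}
So $\norm R\leq1$, and by the parallelogram law
\[
  \norm{\vv+R\vv}^2=4\norm{\vv}^2-\norm{\vv-R\vv}^2-8\rho\norm{\uv}^2 .
\]
Suppose that $\vv=\rv(\y,\z)$ is a residual with
$\norm{\vv+R\vv}\geq2\norm{\vv}$. Then $\uv=0$ and $R\vv=\vv$. Hence
$v_{ij}=-v_{ji}$ on every arc, and $\sum_{i\in\mathcal{N}_j}v_{ij}=0$ for
every $j$. Both sums in
\[
  \norm{\vv}^2=\sum_{(i,j)}\langle v_{ij},2\rho w_j\rangle
  -\sum_{(i,j)}\langle v_{ij},z_{ij}+z_{ji}\rangle
\]
therefore vanish, so $\vv=0$. The residuals form a linear subspace, the
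range of $(\y,\z)\mapsto\rv(\y,\z)$. Its unit sphere is compact, so there
is $\mu\in(0,1)$ with
\begin{equation}\label{eq:mu}
  \tfrac12\norm{\vv+R\vv}\leq\mu\norm{\vv}
  \quad\text{for every residual }\vv.
\end{equation}
All these maps act on the $n$ coordinates separately, so the $\mu$ obtained
for $n=1$ serves for every $n$.

Now \eqref{eq:admm} reads
\begin{equation}\label{eq:increment}
  \z^{\ell+1}-\z^\ell=\tfrac12(\rv^\ell+\e^\ell),
\end{equation}
where the rounding errors satisfy $\norm{e_{ij}^\ell}\leq\sqrt n\Delta/2$,
and so $\norm{\e^\ell}\leq\eta$. By linearity,
\begin{align*}
  \rv^{\ell+1}&=\rv^\ell+(R-I)(\z^{\ell+1}-\z^\ell)\\
  &=\tfrac12(I+R)\rv^\ell+\tfrac12(R-I)\e^\ell .
\end{align*}
Thus $\norm{\rv^{\ell+1}}\leq\mu\norm{\rv^\ell}+\eta$ by \eqref{eq:mu},
which proves \eqref{eq:decay}.

\smallskip
\emph{Stopping.}
In case (a), \eqref{eq:decay} gives $\norm{\rv^\ell}\leq2\eta/(1-\mu)$. In
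case (b), \eqref{eq:increment} gives
$\norm{r_{ij}^\ell}\leq(2c+\sqrt n/2)\Delta$ on every arc. In both cases
\eqref{eq:certificate} yields the stated $\varepsilon$. Finally, for
$\ell\geq\bar\ell$ the right side of \eqref{eq:increment} has norm at most
$\frac32\eta/(1-\mu)$, which proves the last claim. \hfill$\square$

\section{Proof of Proposition~\ref{pr:main}}\label{app:proposition}
We use the textbook fact that $x\mapsto x-\alpha\nabla f_i(x)$ is
$\zeta$-Lipschitz. (For $f_i\in C^2$, its Jacobian is symmetric with
spectrum in $[1-\alpha\lmax,1-\alpha\lmin]$. The general case follows by
mollifying $f_i$, which preserves $\lmin$ and $\lmax$.)

An inactive agent keeps $y_i$ while its $x_i$ still changes, so we follow
the $y_i$. The points $y_i^*=x^*-\alpha\nabla f_i(x^*)$ have average $x^*$,
since $\sum_i\nabla f_i(x^*)=0$. For $k\geq1$ define $\av_k\in\R^N$ by
\[
  a_{i,k}=\varepsilon+\E\norm{y_{i,k-1}-y_i^*}.
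\]
By \eqref{eq:accuracy} and the triangle inequality,
\[
  \max_i\norm{x_{i,k}-x^*}
  \leq\varepsilon+\frac1N\sum_j\norm{y_{j,k-1}-y_j^*}.
\]
The right side has mean $\bar a_k$. Hence
$\E\norm{x_{i,k}-x^*}\leq\bar a_k$ for each $i$, and
\begin{equation}\label{eq:output}
  \E\norm{\x_k-\x^*}\leq\sqrt N\,\bar a_k\leq\norm{\av_k}.
\end{equation}

If agent $i$ is active, then $\norm{y_{i,k}-y_i^*}$ is at most
$\zeta\norm{x_{i,k}-x^*}$ plus $\alpha$ times the norm of its gradient
error. Otherwise $y_{i,k}=y_{i,k-1}$. With $\beta=\varepsilon+\alpha\tau$
and $b_i=\zeta\norm{x_{i,0}-x^*}$, Assumption~\ref{as:setup} therefore
gives $a_{i,1}\leq b_i+\beta$ and
\begin{equation}\label{eq:recursion}
  a_{i,k+1}\leq(1-p_i)\,a_{i,k}+p_i\,(\zeta\bar a_k+\beta).
\end{equation}
The linear part of \eqref{eq:recursion} is the entrywise nonnegative matrix
$M=I-P+\zeta PJ$, where $P=\operatorname{diag}(p_i)$ and
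$J=\frac1N\one\one^\top$. Let $s_k=\beta(1+\zeta+\dots+\zeta^{k-1})$. Since
$s_k\leq s_{k+1}=\zeta s_k+\beta$, we have
$(1-p_i)s_k+p_i(\zeta s_k+\beta)\leq s_{k+1}$. By induction,
\begin{equation}\label{eq:solution}
  0\leq\av_k\leq M^{k-1}\bv+s_k\one\quad\text{entrywise}.
\end{equation}

Next, $M=P^{1/2}SP^{-1/2}$ for the symmetric matrix
$S=I-P+\zeta P^{1/2}JP^{1/2}$. In the positive semidefinite order
$0\preceq J\preceq I$, so
\[
  0\preceq S\preceq I-(1-\zeta)P\preceq\nu I .
\]
Hence $\norm{M^{k-1}}\leq\kappa\nu^{k-1}$. By \eqref{eq:output} and
\eqref{eq:solution},
\[
  \E\norm{\x_k-\x^*}\leq\kappa\nu^{k-1}\norm{\bv}+\sqrt N s_k .
\]
This is \eqref{eq:strong}, because $\norm{\bv}=\zeta\norm{\x_0-\x^*}$.

Finally, $\nu^2=(1-p+p\zeta)^2\leq1-p+p\zeta^2=\chi^2$ by convexity. Thus
$\zeta\leq\nu\leq\chi$, and since $\kappa\geq1$, \eqref{eq:strong} implies
\eqref{eq:original}. \hfill$\square$

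\end{document}
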